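# Sharp convergence rates for nearly holomorphic shape gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iglesias, Sturm and Wechsung showed that shape gradients computed with a Cauchy–Riemann penalty of weight $1/\alpha$ converge to a holomorphic field as $\alpha\to0$, with residual $o(\sqrt\alpha)$. We determine the exact orders of the error and the residual on every bounded Lipschitz domain. They are linear for a free boundary, involve logarithms for a partly clamped boundary, and are fractional powers in reproducing kernel Hilbert spaces. In the clamped case we also find the exact asymptotic constant of the error, using a sharp conformally invariant trace inequality.

## 1. Introduction

A gradient method in shape optimisation moves a mesh along a vector field that represents the shape derivative in a Hilbert space $H$. The choice of inner product decides how much the mesh suffers. To keep its angles nearly unchanged, Iglesias, Sturm and Wechsung [9] penalise the Cauchy–Riemann operator
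$$\mathcal Bu=(\partial_yu_2-\partial_xu_1,\ \partial_yu_1+\partial_xu_2).$$

Let $\Omega\subset\mathbf R^2$ be a bounded Lipschitz domain and let $H$ embed continuously into $[H^1(\Omega)]^2$. Write the shape derivative as $\ell(v)=\int_{\partial\Omega}g\cdot v\,\mathrm ds$ with $g\in [L^2(\partial\Omega)]^2$. The *nearly holomorphic shape gradient* $u_\alpha\in H$ solves
$$(u_\alpha,v)_\alpha:=\frac1\alpha(\mathcal Bu_\alpha,\mathcal Bv)_{L^2}+(u_\alpha,v)_H=\ell(v)\qquad\text{for all }v\in H.\tag{1}$$
Let $\varphi$ represent $\ell$ in $H$, and let $u_0$ be its orthogonal projection onto $V=\ker\mathcal B$. The main result of [9], Proposition 3.5, states that $u_\alpha\to u_0$ and $\|\mathcal Bu_\alpha\|_{L^2}=o(\sqrt\alpha)$ as $\alpha\to0$. It gives no rate for the error.

We determine the orders of
$$\mathsf E(\alpha)=\sup_{\|g\|_{L^2}\le1}\|u_\alpha-u_0\|_H,\qquad \mathsf R(\alpha)=\sup_{\|g\|_{L^2}\le1}\|\mathcal Bu_\alpha\|_{L^2}$$
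for the three kinds of space used in [9]. Throughout, $L=\log(1/\alpha)$. Each entry below is both an upper and a lower bound, up to constants, for all small $\alpha$.

| Space $H$ | $\mathsf E(\alpha)$ | $\mathsf R(\alpha)$ |
|---|---|---|
| $H^1$, free boundary | $\alpha$ | $\alpha$ |
| $H^1$, partly clamped boundary | $\Lambda(1/L)^{1/2}$ | $(\alpha/L)^{1/2}$ |
| Kernel space of order $s>2$, under (10) | $\alpha^{1/(4s-4)}$ | $\alpha^{1/2+1/(4s-4)}$ |

Here $\Lambda(\varepsilon)$ is the greatest length of a free boundary arc through which the harmonic measure $\omega$ of the free boundary has flux at most $\varepsilon$. In the clamped case we prove moreover that
$$L\,\mathsf E(\alpha)^2\to \frac{2}{\operatorname{ess\,inf}\partial_\nu\omega},$$
with the infimum taken over the free boundary. For the pointwise penalty used with kernels in [9], we obtain bounds that are uniform in the number of points and control $\mathcal Bu_\alpha$ everywhere in $\Omega$.

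A linear rate is classical for penalty methods whose constraint operator has closed range [8]. Our explicit formula for a free boundary also rests on classical ideas: Havin's lemma [13], the decomposition of harmonic differentials [1], and the Cosserat spectrum of elasticity [11].

The main contribution lies in the other two cases, where the range is not closed. In the clamped case this is the known failure of the planar trace-free Korn inequality; see [3]. Logarithmic stability is familiar from Cauchy problems on Lipschitz domains [4], and optimal logarithmic estimates are known for holomorphic functions on discs and annuli [6, 7]. We know of no earlier version of Theorems 3.2, 3.5 and 4.2. Their proofs borrow the method of free Lagrangians [10], Carleman's exponential weights, and Savaré's localised translations [12].

### Structure of the paper

Section 2 collects facts about the Cauchy–Riemann operator and harmonic measure.

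Section 3 treats $H^1$, first with a free boundary and then with mixed boundary conditions.

Section 4 treats reproducing kernel Hilbert spaces (RKHS). One regularity lemma is proved in the appendix.

Section 5 evaluates the rates in three examples.

## 2. Conformal mappings and harmonic measure

### 2.1. The Cauchy–Riemann operator

We identify $\mathbf R^2$ with $\mathbf C$, and write $\|\cdot\|$ for the $L^2$ norm over the domain. Constants $c,C>0$ are independent of $\alpha$, and $a\asymp b$ means $ca\le b\le Ca$. We have
$$|\mathcal Bu|=2|u_{\bar z}|,\qquad |\nabla u|^2=2|u_z|^2+2|u_{\bar z}|^2=|\mathcal Bu|^2+2\det\nabla u .$$
The functional $\lambda(v):=\ell(v)-(u_0,v)_H$ vanishes on $V$, and (1) gives
$$(u_\alpha-u_0,v)_\alpha=\lambda(v),\qquad \|u_\alpha-u_0\|_\alpha=\sup_{v\ne0}\frac{\lambda(v)}{\|v\|_\alpha}.\tag{2}$$

For compactly supported $f$, the Cauchy transform $\mathcal Cf=\frac1{\pi z}*f$ satisfies $(\mathcal Cf)_{\bar z}=f$ and $\|(\mathcal Cf)_z\|_{H^t(\mathbf C)}=\|f\|_{H^t(\mathbf C)}$ for $t\ge0$.

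**Lemma 2.1 (Havin's lemma).** *Let $\mathcal W$ consist of the functions in $H^1(\Omega)$ that are constant on each boundary curve.*

*(i) If $w\in\mathcal W$ and $v\in H^1(\Omega)$, then $\int_\Omega w_z\overline{v_z}=\int_\Omega w_{\bar z}\overline{v_{\bar z}}$.*

*(ii) If $p\in L^2(\Omega)$ is orthogonal to $f'$ for all holomorphic $f\in H^1(\Omega)$, then $p=w_z$ for some $w\in\mathcal W$.*

*Proof.* (i) Extend $w$ by constants and subtract its value at infinity. Extend $v$ to $H^1(\mathbf C)$ and apply Plancherel's theorem.

(ii) Extend $p$ by zero and put $w=\overline{\mathcal C\bar p}$, so that $w_z=p$. Orthogonality to $(z-\zeta)^{-2}$ gives $w_{\bar z}(\zeta)=0$ for $\zeta\notin\overline\Omega$. Thus $w$ is locally constant outside $\overline\Omega$. ∎

### 2.2. The flux of harmonic measure

Let the clamped boundary $\Gamma_D\neq\emptyset$ be a finite union of nondegenerate closed arcs or whole boundary curves, and assume $\Gamma=\partial\Omega\setminus\Gamma_D\ne\emptyset$. The space $H^1_\Gamma=\{u\in H^1(\Omega):u|_{\Gamma_D}=0\}$ carries the norm $\|\nabla u\|$. Smooth functions vanishing near $\Gamma_D$ are dense in it.

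Let $\omega$ be the bounded harmonic function equal to $1$ on $\Gamma$ and to $0$ on the interior of $\Gamma_D$. By the theorems of Koebe and Carathéodory, there is a conformal map $\Phi$ of $\Omega$ onto a bounded domain $G$ whose boundary consists of disjoint circles, and it extends to a homeomorphism of the closures.

We transport functions and sets by $\Phi$ without changing notation. This preserves $\|u_z\|$ and $\|u_{\bar z}\|$, and by density it preserves $H^1_\Gamma$. *Lengths $|I|$, the element $\mathrm ds$ and boundary $L^2$ norms always refer to $\partial\Omega$.* Arc length on $\partial G$ is written $|dz|$.

Dahlberg's theorem [5] says that harmonic measure with a fixed pole and arc length on $\partial\Omega$ are mutually absolutely continuous, with a density satisfying the reverse Hölder inequality of exponent $2$. Since $|dz|$ is comparable to harmonic measure, we have $|dz|=|\Phi'|\,\mathrm ds$ with
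$$\|\Phi'\|_{L^2(I)}\le C|I|^{-1/2}\int_I|\Phi'|\,\mathrm ds\quad\text{for all boundary arcs }I.\tag{3}$$

The *flux* $\sigma$ on $\Gamma$ is the measure $\partial_\nu\omega\,|dz|$, computed in $G$. It is the increment of a conjugate function of $\omega$, so it is conformally invariant. Write $d\sigma=\rho\,\mathrm ds$. Where $\partial\Omega$ is smooth, $\rho$ is the normal derivative of $\omega$ in $\Omega$. Put
$$\rho_*=\operatorname*{ess\,inf}_\Gamma\rho,\qquad \Lambda(\varepsilon)=\sup\{|I|:I\subset\Gamma\text{ an arc},\ \sigma(I)\le\varepsilon\},\qquad T(u)=\int_\Gamma|u|^2d\sigma .$$
Splitting arcs shows that $\Lambda(2\varepsilon)\le2\Lambda(\varepsilon)$.

Let $Z=\Gamma_D\cap\overline\Gamma\subset\partial G$ be the finite set of junctions. Set $d_Z=\operatorname{dist}(\cdot,Z)$ and $q_0(z)=\prod_{a\in Z}(z-a)$, with $d_Z=q_0=1$ if $Z=\emptyset$. Then $|q_0|\asymp d_Z$ on $\overline G$.

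**Lemma 2.2.**

*(i) The function $\omega$ is smooth on $\overline G\setminus Z$, with $|\nabla\omega|\le C/d_Z$ and $\omega\ge c\operatorname{dist}(\cdot,\partial G)$. On $\Gamma$ we have $d\sigma\asymp|dz|/d_Z$.*

*(ii) If $I\subset\Gamma$ is an arc with $\sigma(I)\le1$ and $z,z_0\in I$, then*
$$d_Z(z)\asymp d_Z(z_0),\qquad |z-z_0|\le Cd_Z(z_0)\sigma(I),\qquad \|\rho\|_{L^2(I)}\le C\sigma(I)|I|^{-1/2}.$$

*(iii) For $u\in H^1_\Gamma$ we have $\|u/d_Z\|_{L^2(G)}\le C\|\nabla u\|$.*

*Proof.* (i) Near a junction, a Möbius map takes $G$ locally to a half-plane, with the junction at $0$. Then $\omega$ differs from an affine function of $\arg z$ by a bounded harmonic function with zero boundary values, which is smooth by reflection. Away from the junctions use reflection and Hopf's lemma. The lower bound on $\omega$ follows by comparison with a Green function.

(ii) By (i), the oscillation of $\log d_Z$ on $I$ is at most $C\sigma(I)$. This gives the first two claims. It also shows that $\rho\asymp|\Phi'|/d_Z(z_0)$ on $I$, so (3) gives the third.

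(iii) Small circular arcs in $G$ centred at a junction have an endpoint on $\Gamma_D$. Apply the one-dimensional Poincaré inequality on them, and the usual one away from $Z$. ∎

We shall also use exterior discs. If $z_0\in\partial G$, $r$ is small and $\zeta=z_0+r\nu(z_0)$, then
$$|z-\zeta|\ge r,\qquad |z-\zeta|\asymp r+|z-z_0|\qquad(z\in\overline G).\tag{4}$$

## 3. Rates for nearly holomorphic shape gradients in $H^1$

### 3.1. Shape gradients with a free boundary

Let $\mathring H^1$ be the space of fields of mean zero, with norm $\|\nabla u\|$. Let $\mathring H(\mathrm{sym})$ be the subspace on which also $\int_\Omega\operatorname{curl}u=0$, with norm $\|\operatorname{sym}\nabla u\|$.

**Theorem 3.1.** *Let $H$ be either of these spaces. Then $H=V\oplus H_1\oplus H_2$ orthogonally, where $H_j=\ker(\mathcal B^*\mathcal B-j)$. If $\varphi_j$ is the component of $\varphi$ in $H_j$, then for every $\alpha>0$*
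$$u_\alpha=u_0+\frac{\alpha}{1+\alpha}\varphi_1+\frac{\alpha}{2+\alpha}\varphi_2 .$$
*In particular,*
$$\|u_\alpha-u_0\|_H\le\frac\alpha{1+\alpha}\|\varphi-u_0\|_H,\qquad \|\mathcal Bu_\alpha\|\le\frac\alpha{1+\alpha}\|\mathcal B\varphi\|.$$
*The reverse inequalities hold with $\alpha/(2+\alpha)$, and $\mathsf E(\alpha)\asymp\mathsf R(\alpha)\asymp\alpha$ for $\alpha\le1$.*

*Proof.* Identify $H$ with $H^1(\Omega)$ modulo constants or infinitesimal rigid motions, respectively. Both are holomorphic. Let $\Pi$ be the identity in the first case and the real part in the second. Then
$$(u,v)_H=2\operatorname{Re}\int_\Omega\big(\Pi u_z\,\overline{v_z}+u_{\bar z}\overline{v_{\bar z}}\big).$$
Let $u\perp V$. Testing with $f$ and $if$ shows that $\Pi u_z\perp f'$ for all holomorphic $f\in H^1(\Omega)$. By Lemma 2.1(ii), $\Pi u_z=w_z$ for some $w\in\mathcal W$.

Since $\Pi w_z=w_z$, Lemma 2.1(i) gives $(\mathcal Bw,\mathcal Bv)=(w,v)_H$. Since $\Pi(u-w)_z=0$, we have $(\mathcal B(u-w),\mathcal Bv)=2(u-w,v)_H$. Thus $w\in H_1$ and $u-w\in H_2$.

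The formula and the inequalities follow from $u_\alpha=\alpha(\alpha+\mathcal B^*\mathcal B)^{-1}\varphi$. Finally, $\bar z$ minus its mean belongs to $H_2$ and has nonzero trace, so $\varphi_2\ne0$ for some $g$. ∎

### 3.2. A trace inequality for mixed boundary conditions

In this subsection and the next, $H=H^1_\Gamma$. Then $V=\{0\}$ by [9, Lemma 3.6], so $u_0=0$. The following inequality bounds the trace by the logarithmic mean of the holomorphic and antiholomorphic energies.

**Theorem 3.2.** *Every $u\in H^1_\Gamma$ satisfies*
$$\int_\Gamma|u|^2d\sigma\le4\int_0^1\|u_z\|^{2(1-\theta)}\|u_{\bar z}\|^{2\theta}\,d\theta.\tag{5}$$
*Consequently, for all $\alpha>0$,*
$$T(u)\le\|u\|_H^2,\qquad T(u)\le\frac{2}{\log(1+2/\alpha)}\|u\|_\alpha^2.\tag{6}$$

*Proof.* We work in $G$. By density and Fatou's lemma, we may assume that $u$ is smooth and vanishes near $\Gamma_D$. Fix $\xi>0$, put $t=\xi\omega$, and define the following functions of $t$:
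$$a=\coth t,\qquad b=\frac{t}{\sinh^2t},\qquad k=a-b .$$
We have $0<k<1$, because $e^{-t}\sinh t<t<\sinh t\cosh t$. Differentiation gives
$$k'=2(1-ka),\qquad b'=-(a^2+1-2ka).$$
Set
$$P=u_z-(a+1)t_zu,\qquad Q=u_{\bar z}-(a-1)t_{\bar z}u,\qquad j=\operatorname{Im}(\bar u\nabla u).$$
Then $\operatorname{curl}j=2\det\nabla u$. With $X=\frac12\nabla|u|^2\cdot\nabla t$ and $Y=t_xj_2-t_yj_1$, we have
$$4\operatorname{Re}(\bar uu_zt_{\bar z})=X+Y,\qquad 4\operatorname{Re}(\bar uu_{\bar z}t_z)=X-Y.$$
Expanding the squares and using $\Delta t=0$ gives
$$\begin{aligned}
&2(1-k)|P|^2+2(1+k)|Q|^2\\
&\quad=|\nabla u|^2-2k\det\nabla u-2bX-2(1-ka)Y+(a^2+1-2ka)|u|^2|\nabla t|^2\\
&\quad=|\nabla u|^2-\operatorname{curl}(kj)-\operatorname{div}(b|u|^2\nabla t).
\end{aligned}$$
Write $D=\|\nabla u\|^2$, $S=2\int_G\det\nabla u$ and $T=T(u)$. Since $t=\xi$ on $\Gamma$, integration yields
$$D\ge k(\xi)S+\xi b(\xi)T\qquad\text{for all }\xi>0.$$

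We may assume $T>0$ and, replacing $u$ by $\bar u$ if necessary, $S\ge0$. If $S=0$, letting $\xi\to0$ gives $T\le D$, which is (5). Otherwise choose $\xi=S/T$. Then $D\ge S\coth(S/T)$, that is,
$$T\le\frac{(D+S)-(D-S)}{\log(D+S)-\log(D-S)}.$$
This is (5), because $D+S=4\|u_z\|^2$ and $D-S=4\|u_{\bar z}\|^2$.

The first bound in (6) follows from Young's inequality. For the second, insert $2\|u_z\|^2\le\|u\|_\alpha^2$ and $2(1+2/\alpha)\|u_{\bar z}\|^2\le\|u\|_\alpha^2$ into (5). ∎

### 3.3. Shape gradients with mixed boundary conditions

The measure $\sigma$ is locally finite and has no atoms. Hence, for small $\alpha$, we can partition $\Gamma$ into a countable family $\mathcal I$ of arcs with $1/(2L)\le\sigma(I)\le1/L$.

**Lemma 3.3.** *For all $v\in H$,*
$$\sum_{I\in\mathcal I}\frac{\|v\|_{L^2(I)}^2}{|I|}\le C\min\{\|v\|_\alpha^2,\ L\|v\|_H^2\}.$$

*Proof.* On $\partial\Omega$, let $v_I$ be the arc length mean of $v$ over $I$, and put
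$$[v]_I^2=\iint_{I\times I}\frac{|v(x)-v(y)|^2}{|x-y|^2}\,\mathrm ds_x\,\mathrm ds_y .$$
Then $\|v-v_I\|_{L^2(I)}^2\le|I|[v]_I^2$. Averaging $|v_I|\le|v|+|v-v_I|$ with respect to $\sigma$ and using Lemma 2.2(ii), we find
$$|v_I|\le\Big(2L\int_I|v|^2d\sigma\Big)^{1/2}+C[v]_I.$$
The trace theorem gives $\sum_I[v]_I^2\le C\|v\|_H^2$. The sum in the statement is therefore at most $C(\|v\|_H^2+LT(v))$, and (6) finishes the proof. ∎

For the lower bounds we construct oscillating fields on $G$. Let $\phi\in C^\infty(\overline G)$ be real and harmonic, let $\xi\ge1$, and let $a_j$ be the centres of the holes of $G$. Put $\psi=\phi+\sum_j\gamma_j\log|z-a_j|$, with $\gamma_j\in[0,1)$ chosen so that the conjugate periods of $\xi\omega+\psi$ lie in $2\pi\mathbf Z$. There is then a zero-free holomorphic function $F$, smooth on $\overline G\setminus Z$, with
$$\log|F|=\xi(\omega-1)+\psi .$$
The difference $\psi-\phi$ is bounded in $C^1(\overline G)$ independently of $\xi$ and $\phi$.

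**Lemma 3.4.** *Let $q$ be holomorphic near $\overline G$ and vanish on $Z$. Then $v=qF\min\{1,\xi\omega\}$ belongs to $H$, and for $\alpha\le1$*
$$\|v\|_\alpha^2\le\xi T(v)+C\int_\Gamma|q|(|q|+|q'|)\,|dz|+C\frac{\xi^2e^{-2\xi}}\alpha\int_{\{\xi\omega<1\}}\frac{|q|^2}{d_Z^2}.\tag{7}$$
*The constant may depend on $\phi$, but not on $q$ or $\xi$.*

*Proof.* By Lemma 2.2(i), $v$ is Lipschitz and vanishes on $\Gamma_D$. Let $\partial_\tau$ denote the positively oriented tangential derivative on $\partial G$. Stokes' theorem gives
$$\|v\|_\alpha^2=\int_\Gamma\operatorname{Im}(\bar v\,\partial_\tau v)\,|dz|+(1+\alpha^{-1})\|\mathcal Bv\|^2 .$$
On $\Gamma$ we have $|F|=e^\psi$ and $\partial_\tau\arg F=\xi\partial_\nu\omega+\partial_\nu\psi$. This yields the first two terms of (7). On $\{\xi\omega<1\}$ we have
$$|\mathcal Bv|=\xi|qF||\nabla\omega|\le C\xi e^{-\xi}|q|/d_Z,$$
and elsewhere $\mathcal Bv=0$ almost everywhere. ∎

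**Theorem 3.5.** *Let $H=H^1_\Gamma$.*

*(i) For every $\alpha>0$,*
$$\|u_\alpha\|_H^2+\frac1\alpha\|\mathcal Bu_\alpha\|^2\le\frac2{\log(1+2/\alpha)}\int_\Gamma\frac{|g|^2}{\rho}\,\mathrm ds .$$

*(ii) For small $\alpha$, $\mathsf E(\alpha)^2\asymp\Lambda(1/L)$.*

*(iii) As $\alpha\to0$, $L\,\mathsf E(\alpha)^2\to2/\rho_*\in(0,\infty]$.*

*(iv) For small $\alpha$, $\mathsf R(\alpha)^2\asymp\alpha/L$.*

*Proof.* (i) Apply the Cauchy–Schwarz inequality and (6) to $\|u_\alpha\|_\alpha^2=\ell(u_\alpha)$.

(ii) We first estimate
$$N(\alpha):=\sup_{\|g\|_{L^2}\le1}\|u_\alpha\|_\alpha=\sup_{v\ne0}\frac{\|v\|_{L^2(\Gamma)}}{\|v\|_\alpha}.$$
Lemma 3.3 gives $N(\alpha)^2\le C\Lambda(1/L)$.

Conversely, let $I$ be any arc with $\sigma(I)\le1/L$, and let $z_0\in I$. Put $r=d_Z(z_0)/L$ and $\zeta=z_0+r\nu(z_0)$. Apply Lemma 3.4 with
$$\phi=0,\qquad \xi=\frac L2,\qquad q(z)=\frac{r\,q_0(z)}{L(z-\zeta)^2}.$$
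By (4), $d_Z(z)\le CL|z-\zeta|$. Hence
$$|q|\le\frac{Cr}{|z-\zeta|},\qquad |q'|\le\frac{Cr}{|z-\zeta|^2},\qquad\frac{|q|}{d_Z}\le\frac{Cr}{L|z-\zeta|^2}.$$
It follows that $T(v)\le C/L$, and that the two integrals in (7) are at most $C$ and $C/L^2$, respectively. So $\|v\|_\alpha\le C$. Lemma 2.2(ii) gives $|v|\ge c$ on $I$, whence $N(\alpha)^2\ge c|I|$. Thus $N(\alpha)^2\asymp\Lambda(1/L)$.

To pass from $N$ to $\mathsf E$, note that (1) implies
$$\ell(v)\le\big(\|u_\alpha\|_H+L^{-1/2}\|u_\alpha\|_\alpha\big)\|v\|_{\alpha/L}.$$
Therefore $N(\alpha/L)\le\mathsf E(\alpha)+L^{-1/2}N(\alpha)$. The doubling property of $\Lambda$ gives $N(\alpha)\asymp N(\alpha/L)$. We obtain
$$(1-o(1))\,N(\alpha/L)\le\mathsf E(\alpha)\le N(\alpha),\tag{8}$$
which proves (ii).

(iii) The upper bound follows from (i). For the lower bound fix $a>\rho_*$ and $\varepsilon\in(0,1)$. The set $\Gamma_a=\{\rho<a\}$ has positive measure for the finite measure $|q_0|^2\sigma$.

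Choose $\phi$ so that the boundary values of $e^{2\phi}$ are close to the indicator of $\Gamma_a$ in $L^1(|q_0|^2\sigma)$, and take $q=q_0$ in Lemma 3.4. Since $\psi-\phi$ is uniformly bounded, a sufficiently close approximation gives, for all $\xi\geq 1$,
$$\int_{\Gamma_a}|v|^2d\sigma\ge(1-\varepsilon)T(v),\qquad T(v)\ge c_\phi>0 .$$
In particular $\|v\|^2_{L^2(\Gamma)}\ge(1-\varepsilon)T(v)/a$. For $\xi=L/2+\log L$, (7) gives $\|v\|_\alpha^2\le(\xi+C_\phi)T(v)$. Hence
$$\liminf_{\alpha\to0}L\,N(\alpha)^2\ge2(1-\varepsilon)/a.$$
Let $a\downarrow\rho_*$ and $\varepsilon\downarrow0$, and use (8).

(iv) *Lower bound.* There is a rational function $p$ without poles in $\overline G$ such that $\int_\Gamma q_0p\,dz=1$. Otherwise the Cauchy integral of $q_0$ over $\Gamma$ would vanish outside $\overline G$. By continuation across $\Gamma_D$ it would also vanish in $G$, contradicting the jump formula on $\Gamma$.

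Take $\phi=0$, $q=q_0$ and $\xi=L/2$ in Lemma 3.4. Lemma 2.2(i) gives $\int_Ge^{-2\xi\omega}\le C/L$. In particular $\{\xi\omega<1\}$ has area at most $C/L$, so $\|v\|_\alpha^2\le CL$. Consider
$$\ell(w)=\operatorname{Re}\int_\Gamma\frac{wp}{F}\,dz .$$
Its density satisfies $|g|\le C|\Phi'|$, so $\|g\|_{L^2}\le C$ by (3). Green's formula, first for smooth $w$ vanishing near $\Gamma_D$ and then by density, gives
$$|\ell(w)|\le\|p/F\|_{L^2(G)}\|\mathcal Bw\|\le C(\alpha L)^{-1/2}\|\mathcal Bw\|\qquad(w\in H).$$
On the other hand $\ell(v)=1$, so $\ell(u_\alpha)=\|u_\alpha\|_\alpha^2\ge\|v\|_\alpha^{-2}\ge c/L$. Together these estimates give $\|\mathcal Bu_\alpha\|\ge c\sqrt{\alpha/L}$.

*Upper bound.* Suppose first that $g$ is supported in one arc $I\in\mathcal I$ and that $|I|^{1/2}\|g\|_{L^2(I)}=1$. Write $u=u_\alpha$. Lemma 3.3 and (6) give, for all $w\in H$,
$$\|u\|_\alpha+\int_I|g||u|\,\mathrm ds\le C,\qquad T(u)\le\frac CL,\qquad |\ell(w)|\le C\sqrt L\,\|w\|_H.\tag{9}$$

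Take $z_0\in I$, $r=c_1d_Z(z_0)$ and $\zeta=z_0+r\nu(z_0)$. Since $\operatorname{dist}(z_0,\Gamma_D)\ge c\,d_Z(z_0)$, we can fix $c_1>0$ so that (4) holds and the disc $B(\zeta,4r)$ misses $\Gamma_D$. Put
$$B=B(\zeta,2r),\qquad \beta(z)=1-\frac{z_0-\zeta}{z-\zeta}.$$
On $\overline G$ we have $\operatorname{Re}\beta\ge0$ and $|\beta'|\le C/d_Z$. Outside $B$ we have $\operatorname{Re}\beta\ge\frac12$. On $I$, Lemma 2.2(ii) gives $|\beta|\le C/L$.

Testing (1) with $\beta u$ yields
$$\int_G\operatorname{Re}\beta\,\Big(|\nabla u|^2+\frac1\alpha|\mathcal Bu|^2\Big)=\ell(\beta u)-2\operatorname{Re}\int_G\beta'u\,\overline{u_z}.$$
Since $u\overline{u_z}=(|u|^2)_{\bar z}-\bar uu_{\bar z}$ and $\beta'$ is holomorphic,
$$2\int_G\beta'u\,\overline{u_z}=\int_\Gamma\beta'|u|^2\nu\,|dz|-2\int_G\beta'\bar uu_{\bar z}.$$
By Lemma 2.2 and (9), these two terms are $O(1/L)$ and $O(\sqrt\alpha)$. Also $|\ell(\beta u)|\le C/L$. We conclude that
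$$\|\mathcal Bu\|_{L^2(G\setminus B)}^2\le C\alpha/L.$$

It remains to bound $M=\|\mathcal Bu\|_{L^2(G\cap B)}$. Let $\chi$ be a cutoff equal to $1$ on $B$ and supported in $B(\zeta,4r)$, with $|\nabla\chi|\le C/r$. The field $w=\chi\,\mathcal C(1_{G\cap B}u_{\bar z})$ belongs to $H$ and satisfies $\mathcal Bw=\mathcal Bu$ on $G\cap B$. By Young's convolution inequality, the Cauchy transform here has norm at most $CrM$ in $L^2(B(\zeta,4r))$. Hence $\|w\|_H\le CM$. Testing (1) with $w$ and using (9) gives
$$M^2\le CM\|\mathcal Bu\|_{L^2(G\setminus B)}+C\alpha\sqrt L\,M.$$
Thus $\|\mathcal Bu\|\le C\sqrt{\alpha/L}$, uniformly in $I$.

For general $g$, linearity and the Cauchy–Schwarz inequality now give
$$\|\mathcal Bu_\alpha\|\le C\sqrt{\alpha/L}\sum_{I\in\mathcal I}|I|^{1/2}\|g\|_{L^2(I)}\le C\sqrt{\alpha/L}\;|\Gamma|^{1/2}\|g\|_{L^2(\Gamma)}.\qquad∎$$

**Remark 3.6.** The factor $4$ in (5) is optimal for every pair $(\Omega,\Gamma_D)$. By conformal invariance, a smaller factor would improve (i) on $G$, where $\rho_*>0$, and this would contradict (iii). On an annulus clamped at its inner circle $|z|=1$, equality holds in (5) for $u=z^n-\bar z^{-n}$.

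### 3.4. Weights and other inner products

**Corollary 3.7.** *The estimate $\mathsf E(\alpha)^2\asymp\Lambda(1/L)$ remains true for any equivalent inner product on $H^1_\Gamma$, and with $\mu\mathcal B$ in place of $\mathcal B$ for any measurable weight $\mu\asymp1$.*

*Proof.* These changes alter $N(\alpha)$ by bounded factors, and the derivation of (8) is unchanged. ∎

This covers the distance weight of [9] and, by Korn's inequality, the symmetric gradient.

## 4. Rates for nearly holomorphic shape gradients in RKHS

### 4.1. Kernels of Sobolev type

Let $\mathsf k(x,y)=\kappa(x-y)$ be a real symmetric kernel, and put $m=1/\hat\kappa$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We assume that, for some $s>2$ and $c_0,\eta>0$,
$$m(\xi)\asymp\langle\xi\rangle^{2s},\qquad |m(\xi)-c_0\langle\xi\rangle^{2s}|\le C\langle\xi\rangle^{2s-\eta}.\tag{10}$$
This includes the Matérn kernels of order $s>2$ and, as checked in Section 5, the Wendland kernel of [9].

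Write $\|\cdot\|_{(t)}$ for the norm of $H^t(\mathbf R^2)$. The RKHS on the plane is $H^s(\mathbf R^2)$ with $\|W\|_m^2=(2\pi)^{-2}\int m|\hat W|^2$. The RKHS $H$ of vector fields on $\Omega$ consists of the restrictions, with the quotient norm [14, Chapter 10].

Let $U$ be the extension of $u_0$ of least norm. It is orthogonal to all functions vanishing on $\Omega$, so
$$\lambda(W|_\Omega)=\ell(W)-(U,W)_m\qquad(W\in H^s(\mathbf R^2)).$$
Composing Stein's extension operator, a cutoff, $\mathcal C$ and another cutoff gives an operator $\mathcal S$ with $(\mathcal Sf)_{\bar z}=f$ in $\Omega$. It is bounded from $H^t(\Omega)$ to $H^{t+1}(\mathbf R^2)$ for all $t\ge0$. Since $\lambda$ vanishes on $V$,
$$\lambda(v)=\lambda(\mathcal Sv_{\bar z}),\qquad |\lambda(v)|\le C\|g\|_{L^2}\|v_{\bar z}\|_{H^{s-1}(\Omega)}.\tag{11}$$

Let $\tau_yW=W(\cdot+y)$, and let $\Delta_j$ be the Fourier cutoff to $2^j\le\langle\xi\rangle<2^{j+1}$. The rate is governed by the following gain of half a derivative, proved in the appendix.

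**Lemma 4.1.** *If $\|g\|_{L^2}\le1$, then $\|\tau_yU-U\|_{(s)}\le C|y|^{1/2}$ and $\|\Delta_jU\|_{(s)}\le C2^{-j/2}$.*

### 4.2. Shape gradients with the $L^2$ penalty

**Theorem 4.2.** *Assume (10) and let $0<\alpha\le1$.*

*(i) For all $g$,*
$$\|u_\alpha-u_0\|_H+\alpha^{-1/2}\|\mathcal Bu_\alpha\|\le C\alpha^{1/(4s-4)}\|g\|_{L^2}.$$

*(ii) Suppose that $\mathcal Q(g):=\int_{\partial\Omega}\bar g\,u_0'\,\mathrm ds\ne0$. Then each term on the left is at least $c_g\alpha^{1/(4s-4)}$ for all small $\alpha$, with $c_g>0$.*

*(iii) The set $\{\mathcal Q\ne0\}$ is open and dense in $[L^2(\partial\Omega)]^2$.*

*Proof.* In (i) and (ii) we normalise $\|g\|_{L^2}=1$.

(i) For $Y\in H^s(\mathbf R^2)$, Lemma 4.1 gives
$$|(U,Y)_m|\le C\sum_{j\ge0}2^{-j/2}\min\{\|Y\|_{(s)},\,2^{j(s-1)}\|Y\|_{(1)}\}.$$
Also $|\ell(Y)|\le C\|Y\|_{(1)}$. Take $Y=\mathcal Sv_{\bar z}$ and split the sum at $2^j=1/\delta$. By (11),
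$$|\lambda(v)|\le C\delta^{1/2}\big(\|v\|_H+\delta^{1-s}\|\mathcal Bv\|\big)\qquad(v\in H,\ 0<\delta\le1).\tag{12}$$
Now choose $\delta=\alpha^{1/(2s-2)}$ and use (2).

(ii) Keep this $\delta$; constants may now depend on $g$. Choose $e\in\mathbf C$ with $|e|=1$ and $e\mathcal Q(g)>0$, and put $W=\tau_{\delta e}U-U$. Translations are isometries and $U\in C^1$, so
$$\lambda(W)=\ell(W)+\tfrac12\|W\|_m^2\ge\delta|\mathcal Q(g)|+o(\delta).$$
Lemma 4.1 gives $\|W\|_H\le C\delta^{1/2}$.

To estimate $\mathcal BW$, let $f=U_{\bar z}$, which vanishes in $\Omega$, and fix an integer $n\ge s$. For small $\delta$, cover the points outside $\Omega$ at distance at most $\delta$ from it by a fixed finite family of Lipschitz charts. In each chart there is a vector $y$ with $|y|\le C\delta$ such that $x+y,\dots,x+ny\in\Omega$ for all these points $x$. At such points $f=(1-\tau_y)^nf$. Plancherel's theorem and Lemma 4.1 give
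$$\|(1-\tau_y)^nf\|_{(0)}\le C|y|^{s-1}\|(1-\tau_y)f\|_{(s-1)}\le C\delta^{s-1/2}.$$
Hence $\|\mathcal BW\|_{L^2(\Omega)}\le C\delta^{s-1/2}$ and $\|W\|_\alpha\le C\delta^{1/2}$. By (2),
$$\lambda(u_\alpha-u_0)=\|u_\alpha-u_0\|_\alpha^2\ge c\delta .$$

To separate the two terms, put $X_1=\delta^{-1/2}\|u_\alpha-u_0\|_H$ and $X_2=(\alpha\delta)^{-1/2}\|\mathcal Bu_\alpha\|$. Both are bounded by (i). Using (12) with $M\delta\le1$ in place of $\delta$ gives
$$c\le M^{1/2}X_1+M^{3/2-s}X_2,$$
with $c$ independent of $M$. A fixed large $M$ bounds $X_1$ below, and a fixed small $M$ bounds $X_2$ below.

(iii) The map $g\mapsto u_0$ is complex linear and bounded into $C^1(\overline\Omega)$. Thus $\mathcal Q$ is a continuous quadratic form, and it suffices to show $\mathcal Q\not\equiv0$.

If $\mathcal Q\equiv0$, complex polarisation gives $u_0'=0$ on $\partial\Omega$ for every $g$. Every $u_0$ is then constant. But these fields are dense in $V$: an element of $V$ orthogonal to all of them has zero trace, and hence vanishes. This contradicts $z\in V$. ∎

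### 4.3. Shape gradients with the pointwise penalty

Let $p_1,\dots,p_n\in\Omega$ have fill distance $h=\sup_{x\in\Omega}\min_i|x-p_i|$. Assume $nh^2\le C_0$, as holds for quasi-uniform points. Following [9], let $u_{\alpha,n}$ solve (1) with $\|\mathcal Bv\|^2$ replaced by $\frac1n\sum_i|\mathcal Bv(p_i)|^2$. We compare it with the same field $u_0$, which is holomorphic throughout $\Omega$.

**Corollary 4.3.** *For $\alpha\le1$ and small $h$, put $\delta=\max\{\alpha^{1/(2s-2)},h\}$. Then*
$$\|u_{\alpha,n}-u_0\|_H\le C\delta^{1/2}\|g\|_{L^2},\qquad \|\mathcal Bu_{\alpha,n}\|_{L^\infty(\Omega)}\le C\delta^{s-3/2}\|g\|_{L^2},$$
*where $C$ depends on the points only through $C_0$.*

*Proof.* For $t>1$ and small $h$, the sampling inequality [2] states that
$$\|f\|\le C\Big(h^t\|f\|_{H^t(\Omega)}+h\big(\textstyle\sum_i|f(p_i)|^2\big)^{1/2}\Big).$$
With $t=s-1$ it gives $\|\mathcal Bv\|\le C\delta^{s-1}\|v\|_{\alpha,n}$, where $\|\cdot\|_{\alpha,n}$ is the new energy norm. Identity (2) holds in this norm as well. So (12) yields $\|u_{\alpha,n}-u_0\|_{\alpha,n}\le C\delta^{1/2}\|g\|_{L^2}$.

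For the second estimate, apply the interpolation inequality $\|f\|_{L^\infty}\le C\|f\|^{1-1/t}\|f\|_{H^t(\Omega)}^{1/t}$ to $f=\mathcal B(u_{\alpha,n}-u_0)$. ∎

## 5. Examples

**An obstacle in a channel.** The Stokes example of [9] has the free circle $|z|=\frac12$ inside the clamped rectangle $(-3,3)\times(-2,2)$. Comparison with the annulus of outer radius $\sqrt{13}$ gives $\rho_*\ge2/\log(2\sqrt{13})>1$. For the norm $\|\nabla u\|$, Theorem 3.5 gives
$$\|u_\alpha\|_\alpha^2\le\frac{2\|g\|_{L^2}^2}{\log(1+2/\alpha)},\qquad \mathsf E(\alpha)\sim\Big(\frac2{\rho_*L}\Big)^{1/2}.$$
By Corollary 3.7, the order $L^{-1/2}$ persists for the weighted symmetric inner product used there.

**Polygons.** At distance $r$ from a vertex in $\Gamma$ with interior angle $\theta$, we have $\rho\asymp r^{\pi/\theta-1}$. Near a junction, $\rho\asymp1/r$. Let $\theta_*$ be the minimum of $\pi$ and the angles at the vertices in $\Gamma$. Then $\Lambda(\varepsilon)\asymp\varepsilon^{\theta_*/\pi}$, so
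$$\mathsf E(\alpha)\asymp L^{-\theta_*/(2\pi)}.$$
Convex corners therefore slow the decay of the error, while the order of the residual is unchanged.

**The Wendland kernel.** The function $\kappa=(1-r)_+^4(4r+1)$, $r=|x|$, satisfies $\hat\kappa\asymp\langle\xi\rangle^{-5}$ by [14, Theorem 10.35]. In the sense of distributions, $\Delta^2\kappa=(180/r-960+900r)1_{\{r<1\}}$. The standard asymptotics of Bessel functions give
$$|\xi|^4\hat\kappa(\xi)=2\pi\int_0^1(180-960r+900r^2)J_0(|\xi|r)\,dr=\frac{360\pi}{|\xi|}+O(|\xi|^{-3/2}).$$
So (10) holds with $s=\frac52$ and $\eta=\frac12$, also after rescaling. Hence $\mathsf E(\alpha)\asymp\alpha^{1/6}$ and $\mathsf R(\alpha)\asymp\alpha^{2/3}$. For the pointwise penalty,
$$\|\mathcal Bu_{\alpha,n}\|_{L^\infty(\Omega)}\le C(\alpha^{1/3}+h)\|g\|_{L^2}.$$

## 6. Summary and future work

The qualitative convergence theorem of [9] has been sharpened to matching upper and lower bounds on all bounded Lipschitz domains. The exponent $\frac12$ in its residual estimate can be raised for free boundaries and for kernel spaces. For a partly clamped boundary it is optimal, and the exact gain is the factor $\log(1/\alpha)^{-1/2}$.

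We have not shown that the powers of $h$ in Corollary 4.3 are optimal. The analogues of Theorem 3.5(iii) and (iv) for the symmetric gradient, and the effect of finite element discretisation, also remain to be studied.

## Appendix. Proof of Lemma 4.1

We have $\|U\|_{(s)}\le C$. We claim that a bound $\|U\|_{(s+t)}\le C$ with $t\ge0$ implies
$$\|\tau_yU-U\|_{(s)}\le C|y|^\theta,\qquad\theta=\min\{\tfrac12,\,t+\tfrac\eta2\}.\tag{13}$$
Taking $y$ of length $2^{-j}$ along the two axes then gives $\|\Delta_jU\|_{(s)}\le C2^{-j\theta}$. Hence $\|U\|_{(s+t')}\le C$ for each $t'<\theta$. Starting from $t=0$, finitely many repetitions reach $\theta=\frac12$, which is the lemma.

It suffices to prove (13) for small $y$. Choose a finite smooth partition of unity on $\mathbf R^2$ whose members are constant near infinity. Since $\Omega$ is Lipschitz, we can arrange that each member $\chi$ has an open cone $K$ such that
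$$x+y\in\Omega\quad\text{for }x\in\Omega\cap\operatorname{supp}\chi\text{ and small }y\in K.$$
For such $y$, put $W=(\tau_y-1)(\chi U)$. Then
$$\|W\|_{(s-1)}\le C|y|,\qquad \|W\|_{(s)}^2=-2(\chi U,W)_{(s)}.$$

The commutator $[(1-\Delta)^s,\chi]$ has order $2s-1$, so
$$|(\chi U,W)_{(s)}-(U,\chi W)_{(s)}|\le C\|U\|_{(s)}\|W\|_{(s-1)}\le C|y|.$$
By (10),
$$|c_0(U,\chi W)_{(s)}-(U,\chi W)_m|\le C\|U\|_{(s+t)}\|W\|_{(s-t-\eta)}\le C|y|^{2\theta}.$$

Finally, $(U,\chi W)_m=\ell(\chi W)-\lambda(\chi W)$, and $|\ell(\chi W)|\le C\|W\|_{(1)}\le C|y|$. Since $U_{\bar z}=0$ in $\Omega$, the choice of $K$ gives
$$(\chi W)_{\bar z}=\chi_{\bar z}W+\chi\,(\tau_y-1)(\chi_{\bar z}U)\quad\text{in }\Omega.$$
This is $O(|y|)$ in $H^{s-1}(\Omega)$, so (11) yields $|\lambda(\chi W)|\le C|y|$.

Altogether $\|W\|_{(s)}\le C|y|^\theta$ for small $y\in K$. Every $y\in\mathbf R^2$ is a difference of two vectors in $K$ of length at most $C|y|$, so the estimate holds for all small $y$. Summing over the partition of unity proves (13). ∎
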